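# The Discounted Hessian of the Average Reward: Sharp Error Bounds under Bounded Bias Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade approximated the Hessian of the average reward by the Hessian of a discounted problem. He proved, without a rate, that the error vanishes as the discount factor $\gamma$ tends to 1. We determine the worst-case error up to constant factors, for finite Markov decision processes and policies with bounded likelihood ratios up to third order. Suppose that the bias span is at most $H$ on a unit interval of parameters, and that the chain at the parameter of interest has mixing time $\tau$. Then the error is $O(H\log(1+(1-\gamma)\tau))$, and the Hessian itself is $O(H\log(1+\tau))$. We construct a two-action process that attains these bounds for all $\gamma$ at once. If the span bound also covers policies spliced state by state from two members of the class, the worst-case error falls to $\Theta(H\min\{1,(1-\gamma)\tau\})$, and the Hessian is $O(H)$ however slowly the chain mixes. Without this extra assumption, every estimator that uses $T\le\tau/64$ transitions has worst-case error $\Omega(H\log(\tau/T))$.

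## 1 Introduction

A discounted problem can stand in for an average reward problem at the level of values, gradients or Hessians. For values, the error is at most $(1-\gamma)H$, where $H$ is the span of the bias function [3, 13]. This span can stay bounded while the mixing time grows without limit, and it has replaced the mixing time in optimal sample complexity bounds [15]. For gradients, Bartlett and Baxter bound the error in terms of mixing [1, 2]. For Hessians, Kakade [8] proves convergence as $\gamma\to1$, gives a sampling algorithm (HMDP), and leaves its approximation and estimation errors open. How accurate is the discounted Hessian? Can the span replace the mixing time here too?

We show that it can, except for one logarithm, which is unavoidable in general. The earlier second-order bounds that we know grow polynomially with a mixing parameter. They include the smoothness constants of Kumar *et al.* [9] and the Taylor remainder bounds in [5, 7]. For the normalized discounted reward, the bound in [14] grows linearly with the horizon $1/(1-\gamma)$. Under a span bound, we reduce both kinds of growth to a logarithm and give a matching example. We then show that the logarithm disappears when the span bound holds for all policies. Finally, we use the example to bound the error of every estimator from below.

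The upper bound sums over dyadic horizons, in the manner of the inverse theorems of Bernstein and Zygmund (see [4]). A similar link between smoothness and convergence rates is known for simulating one coin with another [6]. The variance bound for sums of scores is standard (see [14]), as is the identity relating two discount factors (see [12]).

## 2 The Approximation Problem

We consider a finite Markov decision process (MDP) with at least two states and a vector $r$ of state rewards. The policy $\mu(\theta)$ takes action $u$ in state $i$ with probability $\mu_u(\theta,i)$, and its transition matrix is $P(\theta)$. The parameter ranges over $\Theta=[-\frac12,\frac12]$, and $\partial$ denotes $d/d\theta$. We write $e$ for the vector of ones, $\|f\|=\max_i|f(i)|$, and $\mathrm{sp}(f)=\max f-\min f$.

**Assumption 1.** *For every $\theta\in\Theta$, the chain $P(\theta)$ has exactly one stationary distribution, the row vector $\pi(\theta)$.*

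**Assumption 2.** *Each $\mu_u(\cdot,i)$ has three continuous derivatives, and $|\partial^j\mu_u|\le B\mu_u$ on $\Theta$ for $j=1,2,3$.*

This asks for one more derivative than [8] does. It implies that the set of actions with positive probability in a state does not depend on $\theta$. Below, $C$ and $c$ are positive constants that depend only on $B$ and may change between occurrences.

The average reward is $\eta=\pi r$. The *bias* $h$ solves $h=r-\eta e+Ph$, and is unique up to a multiple of $e$.

**Assumption 3.** *For every $\theta\in\Theta$, $\mathrm{sp}(h(\theta))\le H$.*

For a parameter $\theta_0\in\mathbb R^k$, apply our results to the segments $\{\theta_0+sv:|s|\le\frac12\}$, where $v$ is a unit vector. If the assumptions hold on all these segments, our Hessian bounds hold in the spectral norm, with no dependence on $k$.

We index discounted quantities by the real horizon $N=1/(1-\gamma)\ge1$:

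$$J_N=(I-\gamma P)^{-1}r,\qquad V_N=J_N/N,\qquad R_N=(I-\gamma P)^{-1}/N,\qquad K_N=PR_N .$$

The matrices $R_N$ and $K_N$ are stochastic, and $\pi V_N=\eta$. Substituting $r=\eta e+(I-P)h$ gives $J_N=N\eta e+h-K_Nh$. Hence

$$\|V_N-\eta e\|\le H/N,\qquad \mathrm{sp}(J_N)\le2H. \tag{1}$$

Let $1\le M\le N$ and $\beta=1-1/M$. Then $(I-\beta P)J_N=r+(\gamma-\beta)PJ_N$, so

$$J_N=J_M+(1-M/N)\,K_MJ_N. \tag{2}$$

The approximate gradient and Hessian of [8] are $\pi\,\partial V_N$ and $\pi\,\partial^2V_N$. The second is the limit of HMDP. We study its error,

$$\mathrm{err}_N(\theta)=\partial^2\eta(\theta)-\pi(\theta)\,\partial^2V_N(\theta).$$

Since $V_1=r$ does not depend on $\theta$, $\mathrm{err}_1$ is the Hessian itself.

For a stochastic matrix $Q$, let $\delta(Q)=\max\{\mathrm{sp}(Qf):\mathrm{sp}(f)\le1\}$. We define the *mixing time* $\tau(\theta)$ as the least $N$ with $\delta(R_N(\theta))\le\frac12$. It is finite even for periodic chains, because $R_N\to e\pi$. It exceeds 1, because $R_1=I$. Expanding $R_N$ in powers of $P$ gives

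$$\tau\le2\sum_{t\ge0}\delta(P^t). \tag{3}$$

Thus $\tau$ is at most four times the usual total variation mixing time. The upper bounds on $\tau$ in our examples also hold for the usual mixing time, so every theorem can be read with either definition.

## 3 Accuracy of the Discounted Hessian

Assumptions 1–3 are in force throughout this section. We first record that each derivative of an expectation over $t$ steps costs a factor $\sqrt t$.

**Lemma 1.** *Let $j\in\{1,2,3\}$. If $Y$ is a function of the first $t$ transitions and $|Y|\le1$, then $|\partial^j\mathbb E_\theta Y|\le Ct^{j/2}$ from any start state. For every vector $f$, both $\|(\partial^jK_N)f\|$ and $\|(\partial^jR_N)f\|$ are at most $CN^{j/2}\,\mathrm{sp}(f)$.*

*Proof.* Let $p(\theta)>0$ be the probability of a path of states and actions, and let $Z=\partial\log p$. Then $Z$ is a sum of $t$ martingale differences bounded by $B$, so Azuma's inequality gives $\mathbb E|Z|^j\le Ct^{j/2}$. Assumption 2 also gives $|\partial Z|,|\partial^2Z|\le Ct$. The first claim follows from

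$$\frac{\partial p}{p}=Z,\qquad\frac{\partial^2p}{p}=Z^2+\partial Z,\qquad\frac{\partial^3p}{p}=Z^3+3Z\,\partial Z+\partial^2Z .$$

The matrices $K_N$ and $R_N$ average $P^t$ over a geometric time whose second moment is at most $2N^2$. Their derivatives annihilate $e$, so we may shift $f$ until $\|f\|\le\mathrm{sp}(f)$. This gives the second claim. □

We also use a standard interpolation inequality. On an interval of length $\rho$, for $j=1,2$,

$$\sup|\partial^jg|\le C\left(\rho^{-j}\sup|g|+\rho^{3-j}\sup|\partial^3g|\right). \tag{4}$$

Indeed, the quadratic Taylor polynomial of $g$ at any point is bounded on the interval by $\sup|g|+\rho^3\sup|\partial^3g|$, and all norms on quadratics are equivalent.

The next lemma is the main step. Doubling the horizon in equation 2 can double a derivative of $J_N$, while the bound we want for the $j$th derivative grows by $2^{j/2}$. The induction therefore has room to spare at $j=3$, and we recover the lower derivatives by interpolation.

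**Lemma 2.** *For all $N\ge1$ and $\theta\in\Theta$,*

$$\mathrm{sp}(\partial J_N)\le CH\sqrt N,\qquad\mathrm{sp}(\partial^2J_N)\le CHN,\qquad\|\partial^3J_N\|\le CHN^{3/2}.$$

*Proof.* Let $a(N)=N^{-3/2}\max_\theta\|\partial^3J_N\|$, which is finite, and let $\epsilon\in(0,1]$. Apply equation 4 with $\rho=\epsilon/\sqrt N$ to the difference of two coordinates of $J_N$. Together with equation 1, this gives

$$\mathrm{sp}(\partial^jJ_N)\le CN^{j/2}\left(\epsilon^{-2}H+\epsilon\,a(N)\right),\qquad j=0,1,2. \tag{5}$$

Take $M=\max\{1,N/2\}$, so that $1-M/N\le\frac12$. Differentiating equation 2 three times yields

$$\|\partial^3J_N\|\le\|\partial^3J_M\|+\tfrac12\|\partial^3J_N\|+\tfrac12\sum_{j=1}^3\binom3j\left\|(\partial^jK_M)\,\partial^{3-j}J_N\right\| .$$

By Lemma 1 and equation 5, there is a constant $C_1$, independent of $\epsilon$, such that

$$a(N)\le2^{-1/2}a(M)+C_1\left(\epsilon^{-2}H+\epsilon\,a(N)\right).$$

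Here we used $2(M/N)^{3/2}=2^{-1/2}$ when $N\ge2$, and $a(M)=a(1)=0$ otherwise. Fix $\epsilon$ so that $C_1\epsilon\le\frac15$. Then $a(N)\le0.9\,a(M)+CH$. Iterating down to horizon 1 gives $a(N)\le CH$, and equation 5 gives the other two bounds. □

Equation 2 can be rearranged as $V_N-V_M=(\frac1M-\frac1N)(K_M-I)J_N$. Since $\|(K_M-I)f\|\le\mathrm{sp}(f)$, the two lemmas imply

$$\|\partial^j(V_N-V_M)\|\le CHN^{j/2-1}\qquad\text{for }M\le N\le2M,\quad j=1,2. \tag{6}$$

In particular, each doubling of the horizon moves the discounted Hessian by $O(H)$.

**Theorem 1.** *Under Assumptions 1–3, for all $\theta\in\Theta$ and $\gamma\in[0,1)$,*

$$|\mathrm{err}_N(\theta)|\le CH\log\big(1+(1-\gamma)\tau(\theta)\big).$$

*In particular, $|\partial^2\eta(\theta)|\le CH\log(1+\tau(\theta))$.*

*Proof.* Fix $\theta_0$ and regard $\tau=\tau(\theta_0)$ as a constant. All derivatives are evaluated at $\theta_0$, where $\delta(K_\tau)\le\frac12$.

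Suppose first that $N\ge\tau$. Differentiate equation 2 with $M=\tau$. Lemmas 1 and 2 give

$$\begin{aligned}\mathrm{sp}(\partial J_N)&\le CH\sqrt\tau+\tfrac12\mathrm{sp}(\partial J_N),\\ \mathrm{sp}(\partial^2J_N)&\le CH\tau+C\sqrt\tau\,\mathrm{sp}(\partial J_N)+\tfrac12\mathrm{sp}(\partial^2J_N).\end{aligned}$$

So $\mathrm{sp}(\partial^jJ_N)\le CH\tau^{j/2}$ for $j=1,2$.

For a row vector $\nu$ with $\nu e=0$, put $\|\nu\|_*=\max\{|\nu f|:\mathrm{sp}(f)\le1\}$. Then $\|\nu K_\tau\|_*\le\frac12\|\nu\|_*$. Differentiating $\pi=\pi K_\tau$ and using Lemma 1 gives

$$\|\partial\pi\|_*\le\tfrac12\|\partial\pi\|_*+C\sqrt\tau,\qquad\|\partial^2\pi\|_*\le\tfrac12\|\partial^2\pi\|_*+C\sqrt\tau\,\|\partial\pi\|_*+C\tau .$$

So $\|\partial^j\pi\|_*\le C\tau^{j/2}$ for $j=1,2$. Now differentiate $\eta=\pi J_N/N$ twice:

$$|\mathrm{err}_N|=\frac1N\left|2(\partial\pi)(\partial J_N)+(\partial^2\pi)J_N\right|\le\frac{CH\tau}{N}.$$

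This proves the claim for $N\ge\tau$. If $N<\tau$, join the horizons $N$ and $\tau$ by $\lceil\log_2(\tau/N)\rceil$ steps of ratio at most 2. Equation 6 gives

$$|\mathrm{err}_N|\le|\mathrm{err}_\tau|+CH\lceil\log_2(\tau/N)\rceil\le CH\log(1+\tau/N).\qquad\square$$

The theorem uses the span on the whole interval, but the mixing time only at the point of interest. For first derivatives, the bounds in equation 6 are summable and the mixing time is not needed.

**Theorem 2.** *Under Assumptions 1–3, $\|\partial V_N-(\partial\eta)e\|\le CH\sqrt{1-\gamma}$ on $\Theta$. Moreover, if $\theta,\tilde\theta\in\Theta$ are at distance $d>0$, then*

$$|\partial\eta(\theta)-\partial\eta(\tilde\theta)|\le CHd\log(2/d).$$

*Proof.* By equation 6, the sequence $\partial V_N,\partial V_{2N},\partial V_{4N},\dots$ converges uniformly, to a limit within $CH/\sqrt N$ of $\partial V_N$. By equation 1 this limit is $(\partial\eta)e$.

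Equation 6 and $\partial^2V_1=0$ also give $\|\partial^2V_N\|\le CH\lceil\log_2N\rceil$. Hence

$$|\partial\eta(\theta)-\partial\eta(\tilde\theta)|\le CH/\sqrt N+CHd\lceil\log_2N\rceil .$$

Take $N=d^{-2}$. □

## 4 Necessity of the Logarithm

To match Theorem 1, every dyadic time scale must contribute a constant to the Hessian, while the contributions to the span must have a bounded sum. We arrange for scale $\ell$ to contribute substantially to the span only when $|\theta|$ is near $\ell^{-1/2}$. For smaller $|\theta|$, its expected reward is small. For larger $|\theta|$, a test on the recent actions soon switches its reward off.

**Theorem 3.** *For every $H>0$ and $\tau_0\ge4$, there is a two-action MDP that satisfies Assumptions 1–3 with $B=2$, has $\tau(\theta)\le\tau_0$ on $\Theta$, and satisfies*

$$\mathrm{err}_N(0)\ge cH\log\big(1+(1-\gamma)\tau_0\big)\qquad\text{for every }\gamma\in[0,1).$$

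*Proof.* Let $L$ be the largest power of two that is at most $\tau_0/4$, and let $D=\{1,2,4,\dots,L\}$. A state $x=(x_0,\dots,x_L)\in\{\pm1\}^{L+1}$ lists the most recent actions. Action $u\in\{\pm1\}$ has probability $(1+u\theta)/2$ in every state, and leads to $(u,x_0,\dots,x_{L-1})$. The rows of $P^{L+1}$ coincide. So Assumptions 1 and 2 hold, and equation 3 gives $\tau\le2(L+1)\le\tau_0$.

Put $S_k=x_1+\dots+x_k$. For $\ell\in D$, define

$$G_\ell=\left\{x:\ |S_k|\le5(k\ell)^{1/4}\text{ for all }k\in D\text{ with }k\le\ell\right\},$$

$$g_\ell=\frac{S_\ell}{\ell}\,1_{G_\ell},\qquad r_\ell=x_0\,g_\ell .$$

The test with $k=\ell$ ensures that $|g_\ell|\le5/\sqrt\ell$. The reward is $r=\sum_{\ell\in D}r_\ell$.

*The span.* The vector $P^tr_\ell$ is constant for $t>\ell$. Hence $h_\ell=\sum_{t=0}^\ell P^tr_\ell$ is a bias for the reward $r_\ell$, and $\sum_\ell h_\ell$ is a bias for $r$.

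At any time $t\ge1$, the coordinate $x_0$ has mean $\theta$ and is independent of the other coordinates. Let $q_t$ be the largest probability, over start states, of being in $G_\ell$ at time $t$. Then

$$\|h_\ell\|\le\frac5{\sqrt\ell}+\frac{5|\theta|}{\sqrt\ell}\sum_{t=1}^\ell q_t. \tag{7}$$

Put $y=|\theta|\sqrt\ell$. The second term is always at most $5y$.

Suppose now that $y\ge1$, and let $k_0=(10\,\ell^{1/4}/|\theta|)^{4/3}\ge1$. For $2k_0\le t\le\ell$, let $k$ be the largest power of two that is at most $t-1$. Then $k\ge t/2\ge k_0$, so $5(k\ell)^{1/4}\le|\theta|k/2$. At time $t$, the sum $S_k$ consists of $k$ independent actions of mean $\theta$. Hoeffding's inequality gives

$$q_t\le\exp(-\theta^2k/8)\le\exp(-\theta^2t/16).$$

Therefore $\sum_tq_t\le2k_0+16/\theta^2$. Since $k_0|\theta|/\sqrt\ell=10^{4/3}y^{-1/3}$, the second term of equation 7 is at most $C(y^{-1/3}+y^{-1})$. In all cases,

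$$\|h_\ell\|\le5\ell^{-1/2}+C\min\{y,\,y^{-1/3}\},$$

where the minimum is zero at $y=0$. As $\ell$ runs through $D$, the values of $y$ form a geometric progression with ratio $\sqrt2$. So $\sum_\ell\|h_\ell\|$ is bounded by an absolute constant, uniformly in $\theta$ and $L$.

*The error.* Let $\mathbb E$ and $\Pr$ refer to $\pi(0)$, which is the uniform distribution. Relative to it, $\pi(0)P(\theta)^t$ has density $\prod_{s<t,\ s\le L}(1+\theta x_s)$. Since $g_\ell$ depends only on $x_1,\dots,x_\ell$,

$$\partial^2\big(\pi(0)P(\theta)^tr_\ell\big)\Big|_{\theta=0}=2\sum_{1\le s\le\ell,\ s<t}\mathbb E[g_\ell x_s].$$

The true Hessian corresponds to $t>L$. The approximate Hessian averages over $t$ with weights $(1-\gamma)\gamma^t$, which multiplies the term $s$ by $\gamma^{s+1}$. Put $w_s=1-\gamma^{s+1}$ and $Y_\ell=\sum_{s=1}^\ell w_sx_s$. Then

$$\mathrm{err}_N(0)=2\sum_{\ell\in D}\mathbb E[g_\ell Y_\ell].$$

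Concavity gives $w_s\ge\frac{s+1}{\ell+1}w_\ell$ for $s\le\ell$, so

$$\frac1\ell\,\mathbb E[S_\ell Y_\ell]=\frac1\ell\sum_{s=1}^\ell w_s\ge\frac{w_\ell}2 .$$

We have $\mathbb ES_k^4\le3k^2$ and $\mathbb EY_\ell^4\le3\ell^2w_\ell^4$. By Markov's inequality,

$$\Pr(G_\ell^c)\le\sum_{k\in D,\ k\le\ell}\frac{3k}{625\,\ell}\le\frac6{625}.$$

Hölder's inequality now gives $\frac1\ell\mathbb E[|S_\ell Y_\ell|1_{G_\ell^c}]\le\sqrt3\,w_\ell\sqrt{6/625}\le w_\ell/4$. Thus

$$\mathbb E[g_\ell Y_\ell]\ge w_\ell/4. \tag{8}$$

Finally,

$$w_\ell\ge1-\exp(-\ell/N)\ge\frac{\ell}{N+\ell}\ge\log\frac{N+2\ell}{N+\ell}.$$

The sum over $D$ telescopes. Since $L\ge\tau_0/8$,

$$\mathrm{err}_N(0)\ge\frac12\log\frac{N+2L}{N+1}\ge\frac12\log\left(1+\frac{\tau_0}{16N}\right)\ge\frac1{32}\log\left(1+\frac{\tau_0}N\right).$$

Multiplying $r$ by a small absolute constant times $H$ makes the span at most $H$. Adding a constant makes the rewards nonnegative, if desired. □

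For fixed $H$ and any fixed $\gamma<1$, the error can therefore be arbitrarily large. The convergence in Theorem 4 of [8] has no rate in terms of the span alone, although values and gradients both have one.

The example also shows that the modulus of continuity in Theorem 2 is sharp. Take $N=L$ and $d=1/(2\sqrt L)$. Replace $\partial\eta$ by $\pi(0)\partial V_N$ using Theorem 2, expand using Lemma 2, and apply Theorem 1. This gives

$$\partial\eta(d)-\partial\eta(0)=d\,\partial^2\eta(0)+O(Hd),$$

which has order $Hd\log(1/d)$ for large $L$.

Assumption 3 cannot be weakened to a bound at a single parameter. On the same chain, the reward $x_0\,\mathrm{sign}(S_L)$ has bias span 2 at $\theta=0$. Its Hessian there is $2\,\mathbb E|S_L|$, which has order $\sqrt L$.

## 5 Spliced Policies

In the preceding example, one parameter is shared by all states. We now extend the span bound to policies that may use two different parameters.

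**Assumption 4.** *For all $\theta,\theta_0\in\Theta$ and every set $A$ of states, the policy that follows $\mu(\theta)$ on $A$ and $\mu(\theta_0)$ elsewhere has bias span at most $H$.*

These policies have the same transition graph as $\mu(\theta)$, so their biases are well defined. Splicing two tabular softmax policies gives another such policy, so a span bound on that class implies the assumption.

The assumption also holds if every deterministic policy has a unique stationary distribution and bias span at most $H$. Indeed, by Cramer's rule, a difference $h(i)-h(i')$ is a ratio of affine functions of the action distribution at any one state, with nonvanishing denominator. Its maximum is therefore attained by a deterministic policy.

The proof below uses the fact that a slowly mixing chain has sets that take long to reach (compare [10, 11]).

**Theorem 4.** *Under Assumptions 1–4, for all $\theta\in\Theta$ and $\gamma\in[0,1)$,*

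$$|\partial^2\eta(\theta)|\le CH,\qquad|\mathrm{err}_N(\theta)|\le CH\min\{1,(1-\gamma)\tau(\theta)\}.$$

*Conversely, for every $H>0$ and $\tau_0\ge32$, some two-action MDP satisfies these assumptions with $B=2$, has $\tau\le\tau_0$ on $\Theta$, and has $|\mathrm{err}_N(0)|\ge cH\min\{1,(1-\gamma)\tau_0\}$ for every $\gamma\in[0,1)$.*

*Proof.* Fix $\theta_0$, let $\tau=\tau(\theta_0)$, and let $N<\tau$. There is a vector $f$ with entries in $[0,1]$ such that $v=R_N(\theta_0)f$ has span greater than $\frac12$. Let $v$ be smallest at $i$ and largest at $i'$. Put $m=(v(i)+v(i'))/2$ and $A=\{v\ge m\}$. Write $X_t$ for the state at time $t$ and $T_A$ for the hitting time of $A$.

The strong Markov property gives $v(i)\ge m\,\mathbb E_{\theta_0,i}\gamma^{T_A}$. Also $v(i)<\frac12$ and $m>v(i)+\frac14$, so $v(i)/m\le\frac23$. The same argument applies to $e-f$ and $A^c$. Hence

$$\mathbb E_{\theta_0,i}\,\gamma^{T_A}\le\tfrac23,\qquad\mathbb E_{\theta_0,i'}\,\gamma^{T_{A^c}}\le\tfrac23 .$$

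Now $\mathbb E_{\theta,i'}\gamma^{T_{A^c}}=\sum_t(1-\gamma)\gamma^t\Pr_{\theta,i'}(T_{A^c}\le t)$. By Lemma 1, its derivative is at most $C\sqrt N$ in absolute value. It is therefore at most $\frac34$ whenever $|\theta-\theta_0|\le\rho$, where $\rho=c/\sqrt N$ and $c\le\frac12$.

For such a $\theta$, let $\tilde J$ be the discounted value of the policy that follows $\mu(\theta)$ on $A$ and $\mu(\theta_0)$ elsewhere. Put $\Delta=\tilde J-J_N(\theta_0)$. Assumption 4 and equation 1 give $\mathrm{sp}(\Delta)\le4H$. The two policies agree until $T_A$, so

$$|\Delta(i)|=\left|\mathbb E_{\theta_0,i}\big[\gamma^{T_A}\Delta(X_{T_A})\big]\right|\le\tfrac23\|\Delta\| .$$

Since $\|\Delta\|\le|\Delta(i)|+4H$, we get $\|\Delta\|\le12H$. The spliced policy also agrees with $\mu(\theta)$ until $T_{A^c}$. Starting from $i'$, the same argument gives $\|\tilde J-J_N(\theta)\|\le16H$. Thus

$$\|V_N(\theta)-V_N(\theta_0)\|\le28H/N\qquad\text{for }|\theta-\theta_0|\le\rho .$$

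Apply equation 4 to this difference, on an interval of length $\rho$ in $\Theta$ with endpoint $\theta_0$. By Lemma 2,

$$\|\partial^2V_N(\theta_0)\|\le C\left(\rho^{-2}H/N+\rho H\sqrt N\right)\le CH .$$

This holds for all $N<\tau$, and by continuity for $N=\tau$. Theorem 1 at $N=\tau$ then gives $|\partial^2\eta(\theta_0)|\le CH$. It follows that $|\mathrm{err}_N|\le CH$ for $N<\tau$, and Theorem 1 covers $N\ge\tau$.

For the converse, let $q=\lfloor\sqrt{\tau_0/2}\rfloor\ge4$ and $\lambda=1-q^{-2}$. Let $\omega$ be the angle of one $q$th of a full turn. The states are the integers modulo $q$. Action $u\in\{\pm1\}$ has probability $(1+u\theta)/2$. It moves $x$ to $x+u$ with probability $\lambda$, and to 0 otherwise. The reward is $q^{-2}\cos(\omega x)$. Every policy has $\delta(P)\le\lambda$. It therefore has a unique stationary distribution, bias span at most $\mathrm{sp}(r)/(1-\lambda)\le2$, and $\tau\le2q^2\le\tau_0$.

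Write $\iota=\sqrt{-1}$ and $z(\theta)=\lambda(\cos\omega+\iota\theta\sin\omega)$. The moments $F_t=\mathbb E_\theta\exp(\iota\omega X_t)$ obey $F_{t+1}=1-\lambda+zF_t$, with fixed point $\phi=(1-\lambda)/(1-z)$. Starting from $\pi(0)$,

$$(1-\gamma)\sum_t\gamma^tF_t=\phi(\theta)-\frac{(1-\gamma)(\phi(\theta)-\phi(0))}{1-\gamma z(\theta)} .$$

Differentiating twice at zero gives, with $z=\lambda\cos\omega\in[0,1)$,

$$\mathrm{err}_N(0)=-\frac{2(1-\lambda)\lambda^2\sin^2\omega}{Nq^2}\left[\frac1{(1-z)^3(1-\gamma z)}+\frac\gamma{(1-z)^2(1-\gamma z)^2}\right].$$

Here $\sin\omega\ge c/q$, $1-z\le C/q^2$ and $1-\gamma z\le1/N+C/q^2$. The first term alone gives $|\mathrm{err}_N(0)|\ge c\min\{1,q^2/N\}$. Multiply the rewards by $H/2$. □

## 6 Estimation from Samples

The logarithm in Theorem 3 is also an obstacle to methods that do not discount. We allow an estimator to know the rewards and the policy class, to see all states, and to choose the state and action of each sampled transition adaptively. This includes HMDP and every other method based on one sample path.

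**Theorem 5.** *Let $H>0$, let $T\ge1$ be an integer, and let $\tau_0\ge64T$. There are two MDPs with the same states, actions, rewards and policy class, both satisfying Assumptions 1–3 with $B=2$ and $\tau\le\tau_0$, for which the following holds. Every estimate of $\partial^2\eta(0)$ based on $T$ transitions errs by at least $cH\log(\tau_0/T)$, with probability at least $\frac13$, on one of the two.*

*Proof.* Use the construction of Theorem 3, before rescaling, and put

$$\bar r=\frac1{72}\sum_{\ell\in D,\ \ell\ge T}r_\ell .$$

Summing the bounds $|r_\ell|\le5/\sqrt\ell$ gives $\|\bar r\|\le1/(4\sqrt T)$. Let $\bar\eta$ and $\bar h$ be the average reward and bias of $\bar r$. The proof of Theorem 3 shows that $\mathrm{sp}(\bar h)\le C$ on $\Theta$. Equation 8 with $\gamma=0$ gives

$$\partial^2\bar\eta(0)\ge c\log(L/T)\ge c\log(\tau_0/T).$$

Append to the state a sign $b$, and let the reward be $b$. For $\sigma\in\{\pm1\}$, the MDP $\mathcal M_\sigma$ updates $x$ to $x'$ as before, and then draws a new sign with mean $\sigma\bar r(x')$. Its average reward is $\sigma\bar\eta$. Substitution shows that $b-\sigma\bar r(x)+\sigma\bar h(x)$ is a bias, so the span is at most an absolute constant. The rows of $P^{L+1}$ still coincide, so $\tau\le\tau_0$.

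One transition distinguishes the two MDPs only through a sign with mean $\pm a$, where $0\le a\le1/(4\sqrt T)$. The relative entropy between these two laws is

$$a\log\frac{1+a}{1-a}\le3a^2 .$$

By the chain rule, the relative entropy between the laws of the complete records is at most $\frac3{16}$. By Pinsker's inequality, their total variation distance is less than $\frac13$. The two Hessians are $\pm\partial^2\bar\eta(0)$. So on one of the MDPs, the estimate fails to have the correct sign with probability at least $\frac13$. Rescaling the rewards completes the proof. □

When also $\tau_0\ge T^2$, this lower bound has order $H\log\tau_0$. By Theorem 1, the constant estimate 0 is then optimal in the worst case, up to a constant factor.

## 7 Discussion

A span bound on a neighborhood of the parameter controls the error of discounted values at order $1-\gamma$, and that of discounted gradients at order $\sqrt{1-\gamma}$. Each derivative costs half a power of the horizon, so the Hessian is the first derivative for which the errors from different time scales are not summable. Theorems 1 and 3 show that each dyadic scale between the horizon and the mixing time can contribute order $H$, and no more. Theorem 4 shows that these contributions cannot accumulate when spliced policies also have small span.

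These bounds give smoothness estimates for gradient methods on slowly mixing problems. Under Assumptions 1–3, the gradient is Lipschitz up to a logarithmic factor, uniformly in the mixing time. Under Assumptions 1–4, it is $O(H)$-Lipschitz.

We have determined the optimal estimation error only when the mixing time is much longer than the sample. Its exact order for longer samples remains open, as does the question of whether HMDP attains it.
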